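# Sharp Column/Row Sampling for Low Rank plus Sparse Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many columns and rows of an $N_1\times N_2$ matrix must be read to separate a rank-$r$ component from gross errors that hit each entry with probability $\rho$. We work in the random column space model of Rahmani and Atia. Let $d_\rho=-\log(2\sqrt{\rho(1-\rho)})$ and let $\mu$ be the coherence of the row space. For every $\rho<1/2$, an efficient algorithm succeeds from $O(\mu r\log N_1)$ uniformly sampled columns and $O(r+\log N_2)$ rows, and both orders are optimal. It attains the sharp thresholds $\mu r\log N_1/d_\rho$ and $\log N_2/d_\rho$ when $\mu r=N_1^{o(1)}$ and $r=o(\log N_2)$, respectively. For error rates below an absolute constant, we then remove the coherence altogether, for ranks up to nearly linear. After probing one small submatrix, an adaptive algorithm reads $(1+\epsilon)r\log(rN_1)/d_\rho$ columns, and this constant is also sharp.

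## I. Introduction

Consider a data matrix $D\in\mathbb R^{N_1\times N_2}$ of the form
$$D=L+S,\tag{1}$$
in which $L$ is low rank (LR) and $S$ holds errors of unknown location and unlimited size. Principal Component Pursuit [2], [3] separates the two terms by convex programming, but it reads all of $D$. Rahmani and Atia [1] showed that a sketch is enough. They learn the column space (CS) of $L$ from $m_1$ columns and the coefficients of each column from $m_2$ rows.

Their main result [1, Theorem 5] assumes a random CS and requires
$$m_1\gtrsim r\gamma^2\log^4N_1,\qquad m_2\gtrsim r\log N_1+N_2^{1/6},\qquad \rho\lesssim \frac1{r+\log^2N_1}.\tag{2}$$
Here $\gamma^2\ge\mu$ is an entrywise coherence of the row space (RS). The tolerated error rate thus vanishes as the problem grows, and the number of rows is polynomial in $N_2$.

**Contributions:** We prove three results in the same model.

1. Under uniform sampling, (2) is replaced by $m_1=O(\mu r\log N_1)$, $m_2=O(r+\log N_2)$ and any $\rho<1/2$, with adversarial error values and explicit leading constants (Theorem 6).
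2. Under adaptive sampling, the factor $\mu$ disappears and no incoherence of the RS is assumed (Theorem 10). The main tool is a procedure that flattens the leverage scores of an unknown matrix while seeing only a corrupted copy.
3. Matching converses hold for all algorithms, efficient or not (Theorem 11).

### A. Notation and definitions

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For $\Theta\succeq0$, put $\|x\|_\Theta^2=x^T\Theta x$ and $\|X\|_\Theta^2=\operatorname{tr}(X\Theta X^T)$. The matrix $I_A$ projects onto the coordinates in $A$.

The *leverage scores* of a matrix are the diagonal entries of the projector onto its RS. Its leverage scores *modulo* a subspace $\mathcal F$ are those obtained after projecting its columns onto $\mathcal F^\perp$. A matrix $P$ is *$\tau$-flat* if $0\preceq P\preceq I$ and $P_{jj}\le\tau$ for all $j$.

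**Assumption 1.** $L=UQ$, where $Q=[q_1\cdots q_{N_2}]\in\mathbb R^{r\times N_2}$ is a fixed matrix of rank $r$ and $U$ is uniform among $N_1\times r$ matrices with orthonormal columns. The matrix $S$ vanishes outside a set $\Omega$ that is independent of $U$ and contains each entry independently with probability $\rho\in(0,1/2)$.

This assumption is in force throughout. Unless stated otherwise, the values of $S$ may depend on $U$, $\Omega$ and the sampled indices. The coherence is at most $\mu$ if the leverage scores of $Q$ are at most $\mu r/N_2$. An index set selects rows in $U_B$ and columns in $Q_J$.

Let $d(t\|\rho)$ be the binary relative entropy, so that $d_\rho=d(1/2\|\rho)$. Fix $\epsilon\in(0,1)$ and $\delta\in(0,1/10)$. Define $\alpha>0$ and $t_*\in(\rho,1/2)$ by
$$(1+\alpha)^2=1+\epsilon,\qquad d(t_*\|\rho)=d_\rho/(1+\alpha).$$
Positive constants $C,c$ depend only on $\rho$ and $\epsilon$, which the algorithms know. Put $N=\max(N_1,N_2)$.

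As in [1], convex programs are taken to be solved exactly. An algorithm is *efficient* if, for fixed $\rho$ and $\epsilon$, it uses $\operatorname{poly}(N/\delta)$ real arithmetic operations and semidefinite programs of polynomial size.

## II. Background and Related Work

### A. Exact LR plus sparse decomposition

Under incoherence, Principal Component Pursuit corrects a small constant rate of randomly located errors [2], and any rate below one if the error signs are random [4]. It also works from randomly sampled entries [5], [6], of which $O(\mu rN\log^2N)$ suffice under joint incoherence [5]. Kong, Qiao and Sen [13] give a combinatorial subspace recovery method for error rates $O(1/r)$. Wang, Zhang and Zhang [12] proposed reweighting a coherent matrix before decomposing it.

### B. Randomized approaches

The divide-and-conquer analysis in [7] uses a number of columns quadratic in $\mu r$. Robust CUR [8] uses $O(\mu r\log N)$ columns and rows for well-conditioned matrices. It allows deterministic subspaces and supports, but its tolerated error fraction decays with the coherence and the condition number. Its authors note that outliers obstruct the estimation of leverage scores [8, Remark 3.8].

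Without errors, optimal nonadaptive rates are known [11], and adaptivity removes the RS coherence [9], [10]. With errors, the adaptive guarantee of [1, Theorem 12] is proved for an idealized sampler that knows the clusters of the columns. We know of no earlier sharp thresholds for column/row sampling with gross errors, nor of a coherence-free guarantee for it at a constant error rate.

Several ingredients are borrowed. The decoder in Lemma 3 is a compact form of the spectrally constrained relaxation of Chen, Koehler, Moitra and Yau [14]. Lemma 5 rests on $\ell_1$ decoding [15], which already gives the order $r+\log N_2$ for small $\rho$ once the CS is known. Flattening the leverage scores of a *known* matrix goes back to [16], [17] and was used for robust regression in [18]. Algorithm 2 refines an ellipsoid in the spirit of the recursive preconditioning of [19]. Lemma 8 combines the chaining method of [20] with the use of Grothendieck's inequality in [21].

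## III. Structure of the Approach and Theoretical Result

The approach has three steps. A square block reveals the RS of the sampled columns. Each row of these columns is then corrected separately, which gives the CS. Finally, every column is corrected from the sampled rows. The theorem is stated at the end of the section, and all proofs are in the appendix.

**Lemma 1.** Let $J$ be a uniformly random set of $m_1\ge C\mu r\log(r/\delta)$ columns. With probability at least $1-\delta$, $Q_J$ has rank $r$ and leverage scores at most $(1+\alpha)\mu r/m_1$.

A block $Y$ with $m$ rows is decomposed by
$$\min_{\dot X}\ \|(I-\Pi)\dot X\|_*+\lambda\|Y-\dot X\|_1,\qquad\lambda=c_1/\sqrt m,\tag{3}$$
where $c_1$ is a small absolute constant and $\Pi$ projects onto the part of the CS already known. In this section $\Pi=0$.

**Lemma 2.** Let $n\le m$ and $p=\log(m/\delta)$. Let $A\in\mathbb R^{m\times r}$ have rank $r$ and a law invariant under left multiplication by orthogonal matrices. Fix a subspace $\mathcal F\subset\mathbb R^r$ and a matrix $K\in\mathbb R^{r\times n}$ whose leverage scores modulo $\mathcal F$ are at most $\tau$. Let $\Pi$ project onto $A\mathcal F$, and let $Y$ agree with $AK$ outside a Bernoulli($\rho$) set independent of $A$. If
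$$\big(\tau+(r+p)/m\big)\,p\le c,$$
then $AK$ is the unique solution of (3) with probability at least $1-\delta$.

To reach the sharp constant, single rows are corrected by a different program. Given $y\in\mathbb R^n$, $0\preceq P\preceq I$ and $t\in(0,1/2)$, set
$$\Theta=I-P,\qquad \beta=\tfrac12\big(t+\tfrac12\big),\qquad \Gamma=\beta I+\frac{\beta}{\beta-t}\Theta .$$
The variables are $s\in\mathbb R^n$, $\Sigma\succeq ss^T$ and $\omega\in[0,1]^n$. With $H(z)=\Sigma-sz^T-zs^T+zz^T$, solve
$$\begin{aligned}\min\ &\langle\Theta,H(y)\rangle\quad\text{subject to}\quad s_j^2\le\omega_j\Sigma_{jj}\ \text{ for all }j,\\ &\textstyle\sum_j(\Sigma_{jj}-2s_jz_j+\omega_jz_j^2)\le\langle\Gamma,H(z)\rangle\ \text{ for all }z\in\mathbb R^n,\end{aligned}\tag{4}$$
and return $\hat x=y-s$ (or zero if no minimizer exists). The last constraint says that a quadratic polynomial in $z$, with coefficients affine in the variables, is nonnegative. It is therefore one linear matrix inequality.

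**Lemma 3.** If $y-x$ is supported in a set $A$ with $\|PI_AP\|\le t$, then
$$\|\hat x\|_\Theta\le\|x\|_\Theta,\qquad\|\hat x-x\|_2^2\le\frac{8\beta}{(\beta-t)(1-2\beta)}\|x\|_\Theta^2 .$$
In particular, $\hat x=x$ if $Px=x$. For $t=1/4$, we have $\|\hat x-x\|_2\le10\|x\|_\Theta$.

**Lemma 4.** Let $P$ be a fixed $\tau$-flat matrix, $A$ a Bernoulli($\rho$) set and $t\in(\rho,1)$. Then
$$\mathbb P(\|PI_AP\|>t)\le\operatorname{rank}(P)\,e^{-d(t\|\rho)/\tau}.$$

Thus the error exponent is arbitrarily close to that of majority voting on a repetition code of length $1/\tau$. The next lemma handles the last step and also supplies a membership test for Section V.

**Lemma 5.** Let $B$ be a set of rows, chosen independently of $(U,\Omega)$, of size
$$m_2\ge(1+\epsilon)\frac{\log(N_2/\delta)}{d_\rho}+Cr.\tag{5}$$
With probability at least $1-2\delta$, the following holds for all columns $j$ and all subspaces $\mathcal F\subseteq\mathbb R^r$. Given $U_B\mathcal F$ and the entries of column $j$ of $D$ in $B$, an efficient procedure decides whether $q_j\in\mathcal F$ and, if so, returns $U_Bq_j$.

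> **Algorithm 1: Decomposition with uniform sampling**
>
> 1. **Sampling.** Draw a set $J$ of $m_1$ columns and a set $B$ of $m_2$ rows uniformly.
> 2. **RS learning.** Solve (3) on the first $m_1$ rows of $D_J$. Let $P$ project onto the RS of the solution.
> 3. **CS learning.** Apply (4) with $P$ and $t=t_*$ to each row of $D_J$, and take the CS of the result.
> 4. **Representation learning.** Recover $U_BQ$ by Lemma 5. Extend each of its columns to the unique matching vector of the learned CS.

**Theorem 6.** Let $\rho<1/2$. Suppose that $m_2\le N_1$ satisfies (5), that $m_1\le\min(N_1,N_2)$, and that
$$m_1\ge(1+\epsilon)\frac{\mu r\log N_1}{d_\rho}+C\Big(\mu r+\log\frac{m_1}\delta\Big)\log\frac{m_1}\delta.\tag{6}$$
Then Algorithm 1 is efficient and returns $L$ exactly with probability at least $1-5\delta$.

For fixed $\delta$, (6) holds with $m_1=O(\mu r\log N_1)$, and its second term is negligible when $\mu r=N_1^{o(1)}$. The singular values of $L$ play no role.

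## IV. Efficient Column Sampling

### A. Non-uniform data distribution

When the columns form clusters of very different sizes or scales, $\mu$ is large and uniform sampling is wasteful. A better parameter is the number of disjoint bases of $\mathbb R^r$ among the columns of $Q$, which does not change when columns are rescaled.

Let $\chi$ be an upper bound on $\|Q\|_F$ and on $1/\sigma_{\min}(Q_J)$ for every linearly independent set of columns $J$. It affects only running times, through a factor $\log\chi$.

**Lemma 7.** Let $b$ be a positive integer.

(i) If the leverage scores of $Q$ are at most $1/b$, its columns contain $b$ disjoint bases.

(ii) If the columns contain $b$ disjoint bases, then from the RS alone one can deterministically compute a set $J$ of $br$ columns and a positive diagonal matrix $W$ such that $Q_JW$ has rank $r$ and leverage scores at most $(1+\alpha)/b$. This takes $\operatorname{poly}(N)\log(2\chi)$ operations.

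The converse of (i) fails: one very long column has leverage close to one, however many bases there are. By (ii) and Lemma 4, about $r\log(rN_1)/d_\rho$ well-chosen columns determine the CS. The difficulty is that choosing them requires the RS.

### B. Learning weights from corrupted data

Fix $m$ rows, a subspace $\mathcal F$ of codimension $k\ge1$ spanned by columns of $Q$, and a pool of $n=b_0k$ columns, where $b_0=\lceil12000/\tau\rceil$. Let $A$ be the corresponding rows of $U$, let $Y$ be the corresponding block of $D$, and let $\Pi$ project onto $A\mathcal F$.

Algorithm 2 maintains an ellipsoid that contains the clean rows on average. Each iteration doubles all columns and then halves those whose estimated leverage is too large. Below, $\rho_0\le1/8$ is a small absolute constant.

> **Algorithm 2: Weights from a corrupted block**
>
> 1. **Initialization.** Put $h=\lceil\rho_0m\rceil$, $T'=\lceil2\log_2(N_1\chi)\rceil$ and $T=4(n+1)T'$. Set $Y\leftarrow Y/\chi$, $W=I/\chi$ and $\Theta=I$.
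> 2. **Repeat $T$ times:**
>    - **2.1** Apply (4) with $P=I-\Theta$ and $t=1/4$ to each row of $Y$. Replace the $h$ outputs of largest $\Theta$-norm by zero. Call the result $\tilde X$.
>    - **2.2** Form $Z$ from $Y-\tilde X$ by zeroing the $4h$ entries of largest magnitude in each column. Put $X'=\tilde X+Z$ and $F=(I-\Pi)X'$.
>    - **2.3** Set $\Lambda=2I$. While some diagonal entry $j$ of $I-(I+\Lambda F^TF\Lambda)^{-1}$ exceeds $\tau$, halve $\Lambda_{jj}$.
>    - **2.4** Update $Y\leftarrow(Y-\Pi X')\Lambda$, $W\leftarrow W\Lambda$ and $\Theta\leftarrow(I+\Lambda F^TF\Lambda)^{-1}$.
> 3. **Output.** Let $a_j$ count the halvings of column $j$. Choose $g\in[T/2,3T/4]$ such that no $a_j$ lies in $(g,g+T']$. Return $J=\{j:a_j\le g\}$ and the corresponding diagonal block $W_J$.

A suitable $g$ exists by the pigeonhole principle. The matrices $P$ in step 2.1 depend on the errors, so we need a version of Lemma 4 that is uniform in $P$.

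**Lemma 8.** Suppose that $\rho\le\rho_0$, $n\le m$ and $\tau\log^3(m/\delta)\le c$. Let $\Omega_i$ be the part of $\Omega$ in row $i$ of the block. With probability at least $1-\delta$, every $\tau$-flat $P$ satisfies $\|PI_{\Omega_i}P\|\le1/4$ for all but at most $h$ rows $i$.

**Lemma 9.** Suppose in addition that $m\ge b_0r$. With probability at least $1-2\delta$, Algorithm 2 makes at most $nT/4$ halvings, $|J|\ge n/2$, and the leverage scores of $Q_JW_J$ modulo $\mathcal F$ are at most $4\tau$.

## V. Decomposition Algorithm with Efficient Sampling

By Lemmas 2 and 9, half of any pool can be recovered exactly on a fresh batch of rows. Repeating this explains all columns in $O(\log N_2)$ rounds.

To keep unused batches fresh, we assume in this section that the errors are *row-local*. This means that, for the given $Q$, row $i$ of $S$ is a function of $i$, row $i$ of $L$, row $i$ of $\Omega$, and randomness independent of everything else. Arbitrary fixed values placed on the random support are row-local, and so are sign flips.

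Set
$$\nu=\log\frac N\delta,\quad \ell=\log\frac{r\nu}\delta,\quad \tau=\frac{c}{\ell^3},\quad b=\Big\lceil(1+\epsilon)\frac{\log(rN_1/\delta)}{d_\rho}\Big\rceil,\quad R=\lceil4\log N_2\rceil+1.$$
Let $m_2$ be the least integer satisfying (5). The algorithm handles the subspaces $\mathcal F_s\subseteq\mathbb R^r$ only through their images $U_B\mathcal F_s$.

> **Algorithm 3: Decomposition with adaptive sampling**
>
> 1. **Initialization.** Reserve disjoint batches $B_0,\dots,B_R$ of $m=b_0r+m_2$ rows each. Read $m_2$ rows of $B_0$ in full. Put $\mathcal F_0=\{0\}$.
> 2. **RS learning.** For $s=1,\dots,R$, while $k=r-\dim\mathcal F_{s-1}>0$:
>    - **2.1** List the columns outside $\mathcal F_{s-1}$ by Lemma 5. Draw a uniform pool of $b_0k$ of them.
>    - **2.2** On the rows $B_s$, solve (3) for $D_{J_1}W_1,\dots,D_{J_{s-1}}W_{s-1}$ in turn, with $\Pi$ projecting onto the span of the preceding solutions. This gives $U_{B_s}\mathcal F_{s-1}$.
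>    - **2.3** Run Algorithm 2 on $B_s$ and the pool. Call its output $(J_s,W_s)$, and put $\mathcal F_s=\mathcal F_{s-1}+\operatorname{span}Q_{J_s}$.
>    - **2.4** Solve (3) for $D_{J_s}W_s$ on the rows $B_0$ in the same way, obtaining $U_{B_0}\mathcal F_s$.
> 3. **Column selection.** Recover $L$ on the $m_2$ rows by Lemma 5, which gives the RS. Compute $(J,W)$ by Lemma 7.
> 4. **CS and representation learning.** Read $D_J$. Apply steps 3 and 4 of Algorithm 1 to $D_JW$, with $P$ projecting onto the RS of $Q_JW$.

**Theorem 10.** Let $\rho\le\rho_0$, let the errors be row-local, and let $r$ and $\chi$ be given. Suppose that $N_1\ge Cr\nu^4$ and that the columns of $Q$ contain $\max(b,C\ell^3)$ disjoint bases. Then, with probability at least $1-4\delta$, Algorithm 3 returns $L$ exactly and is efficient up to a factor $\log(2\chi)$. It reads
$$m_1=r\Big\lceil(1+\epsilon)\frac{\log(rN_1/\delta)}{d_\rho}\Big\rceil\ \text{columns},\qquad m_2=(1+\epsilon)\frac{\log(N_2/\delta)}{d_\rho}+O(r)\ \text{rows},$$
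and one submatrix with $O(r\nu^4)$ rows and columns.

None of these counts depends on the coherence or the conditioning of $L$. If only whole rows and columns may be read, the same $m_1$ is achieved with $O(r\nu^4)$ rows. By Lemma 7(i), the requirement (2) together with $m_1\le N_2$ already forces on the order of $\log^4N_1$ disjoint bases.

## VI. Necessary Numbers of Columns and Rows

The converse applies to any algorithm that first reads $m_2$ rows, chosen independently of the data, and then reads $m_1$ columns.

**Theorem 11.** Fix $\rho<1/2$ and $\epsilon$, and let $N_1,N_2\to\infty$ with $m_1\le N_2/2$ and $m_2\le N_1/2$. Let $\mu$ be an integer such that $\mu r$ divides $N_2$. Let $S_{ij}=-2L_{ij}$ on $\Omega$. In each case below, every algorithm has success probability tending to zero for some $Q$ of coherence at most $\mu$.

(a) The columns are uniform and $m_1\le(1-\epsilon)\mu r\log N_1/d_\rho$.

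(b) The set of columns is chosen from the sampled rows and $m_1\le(1-\epsilon)r\log(rN_1)/d_\rho$.

(c) $m_2\le(1-\epsilon)\log N_2/d_\rho$, and the columns are either uniform or adaptively chosen with $m_1\le N_2^{\epsilon/2}$.

At least $r$ rows are also needed, since an unread column has $r$ free parameters. Hence both orders in Theorem 6 are optimal. Its column constant is sharp when $\mu r=N_1^{o(1)}$, and its row constant is sharp when $r=o(\log N_2)$. Part (b) covers Algorithm 3 even if its batches are read in full, so the column constant of Theorem 10 is sharp throughout its range. The limit $\rho<1/2$ is also necessary, because sign flips at rate $1/2$ make $L$ and $-L$ indistinguishable.

**Remark 1.** The proof of (b) shows that $(1-\epsilon)\log(rN_1)/d_\rho$ disjoint bases may be insufficient even when all of $D$ is read. For fixed $\delta$, the hypothesis on bases in Theorem 10 is therefore sharp when $\ell^3=o(\log N_1)$. We do not claim that the term $\ell^3$ is necessary. Extending Theorem 10 to all $\rho<1/2$ and to errors that are not row-local remains open.

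## Appendix

We use the following standard facts.

**(F1)** [25], [27] Let $G$ be an $m\times r$ standard Gaussian matrix. Except with probability $2e^{-u^2/2}$, we have $\|G\|\le\sqrt m+\sqrt r+u$ and $\sigma_{\min}(G)\ge\sqrt m-\sqrt r-u$. If $m\ge Cr$, then except with probability $2e^{-cm}$, every $v$ in the span of $G$ satisfies $\|v\|_1\ge\sqrt m\|v\|_2/4$. For $u\ge1$, a given diagonal entry of the projector onto this span exceeds $C(r+u)/m$ with probability at most $e^{-u}$. For $m=N_1$ we may write $U=G(G^TG)^{-1/2}$, and $U$ is then independent of $G^TG$.

**(F2)** [25] Let $E$ have independent uniform signs as entries, and let $p\ge1$. Then $\|\langle E,a\rangle\|_{L^p}\le C\sqrt p\,\|a\|_2$. The length of the projection of $E$ onto a fixed $r$-dimensional subspace has $L^p$ norm at most $C\sqrt{r+p}$. If $E$ is $m\times n$ with $n,p\le m$, then $\|E\|$ has $L^p$ norm at most $C\sqrt m$. The constants in (F1) and (F2) are absolute.

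**(F3)** Let $\sigma_i=-1$ on $\Omega$ and $\sigma_i=1$ elsewhere, and put $\eta=1-2\rho$. For a compact set $\mathcal K$ independent of $\Omega$, with probability at least $1-e^{-p}$,
$$\sum_i\sigma_i|z_i|\ge\eta\|z\|_1-8e\,\Big\|\sup_{z'\in\mathcal K}|\langle E,z'\rangle|\Big\|_{L^p}\quad\text{for all }z\in\mathcal K.$$
This follows from symmetrization, the bound $|\sigma_i-\eta|\le2$, the contraction inequality [26, Theorems 4.4 and 4.12], and Markov's inequality.

**Proof of Lemma 1**

Let $V$ be an orthonormal basis of the RS, with rows $v_j$. The matrix Chernoff bound for sampling without replacement [23] states that
$$\mathbb P\big(\lambda_{\min}(\textstyle\sum_{j\in J}v_jv_j^T)\le(1-\zeta)m_1/N_2\big)\le re^{-\zeta^2m_1/(2\mu r)}.$$
Take $1-\zeta=1/(1+\alpha)$. The leverage scores of $Q_J$ are $v_j^T(\sum_{i\in J}v_iv_i^T)^{-1}v_j$, and $\|v_j\|_2^2\le\mu r/N_2$. ∎

**Proof of Lemma 2**

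Let $(I-\Pi)AK=\bar U\bar\Sigma\bar V^T$ be a compact SVD. Its kernel is $\{z:Kz\in\mathcal F\}$. Hence $\bar V\bar V^T$ is deterministic and has diagonal at most $\tau$.

Each column of $\bar U\bar V^T$ has a rotation invariant law and length at most $\sqrt\tau$. The projector $\Pi+\bar U\bar U^T$ is dominated by the projector onto the span of $A$. By (F1) and a union bound, except with probability $\delta/2$,
$$\|\bar U\bar V^T\|_\infty\le C\sqrt{\tau p/m}\le\lambda\eta/2,\qquad \max_i(\Pi+\bar U\bar U^T)_{ii}\le C(r+p)/m.$$
Condition on such an $A$. Put $\Delta_\perp=(I-\Pi-\bar U\bar U^T)\Delta(I-\bar V\bar V^T)$, and define the norm $\phi(\Delta)=\frac{\lambda\eta}2\|\Delta\|_1+\|\Delta_\perp\|_*$. By the subgradient inequality, moving from $AK$ to $AK+\Delta$ raises the objective by at least
$$\langle\bar U\bar V^T,\Delta\rangle+\|\Delta_\perp\|_*+\lambda\sum\sigma_{ij}|\Delta_{ij}|\ \ge\ \phi(\Delta)+\lambda\sum(\sigma_{ij}-\eta)|\Delta_{ij}|.\tag{7}$$

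If $\phi(\Delta)\le1$, then
$$|\langle E,\Delta\rangle|=|\langle E-E_\perp,\Delta\rangle+\langle E,\Delta_\perp\rangle|\le\frac2{\lambda\eta}\|E-E_\perp\|_\infty+\|E\|.$$
Each entry of $E-E_\perp$ is a sum of signs whose squared coefficients total at most $\tau'=\tau+C(r+p)/m$. There are at most $e^{2p}$ entries, so (F2) bounds the $L^p$ norm of $\|E-E_\perp\|_\infty$ by $C\sqrt{\tau'p}$.

By (F3) and homogeneity, except with probability $e^{-p}\le\delta/2$, the last term of (7) is at least $-C(\sqrt{\tau'p}/\eta+c_1)\phi(\Delta)$ for all $\Delta$, with $C$ absolute. For small $c_1$ and $c$, (7) is positive whenever $\Delta\ne0$. ∎

**Proof of Lemma 3**

Since $\|I_AP\|^2\le t$ and $\Theta^2\preceq\Theta$, every $v$ satisfies $\|I_Av\|_2\le\sqrt t\|v\|_2+\|v\|_\Theta$. Squaring and using $(a+a')^2\le\frac\beta ta^2+\frac\beta{\beta-t}a'^2$ gives $I_A\preceq\Gamma$.

Put $s^*=y-x$. At the point $(s^*,s^*s^{*T},1_A)$, the last constraint of (4) reads $\|I_A(s^*-z)\|_2^2\le\|s^*-z\|_\Gamma^2$. This point is therefore feasible, with value $\|x\|_\Theta^2$.

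Take any feasible point of value at most $\|x\|_\Theta^2$, and let
$$H=H(s^*)=\Sigma-ss^T+(s-s^*)(s-s^*)^T\succeq0.$$
Use the last constraint with $z=s^*$. Its terms with $j\in A$ are nonnegative, because $s_j^2\le\omega_j\Sigma_{jj}$. Its other terms equal $H_{jj}$. Thus $\sum_{j\notin A}H_{jj}\le\langle\Gamma,H\rangle$. Also $\sum_{j\in A}H_{jj}\le\langle\Gamma,H\rangle$, because $I_A\preceq\Gamma$. Adding the two bounds,
$$(1-2\beta)\operatorname{tr}H\le\frac{2\beta}{\beta-t}\langle\Theta,H\rangle.$$
From $s-s^*=(s-y)+x$ we get $H\preceq2H(y)+2xx^T$, so $\langle\Theta,H\rangle\le4\|x\|_\Theta^2$.

The sublevel set is thus compact, and a minimizer exists. For it, $\|\hat x-x\|_2^2\le\operatorname{tr}H$ and $\|\hat x\|_\Theta^2\le\langle\Theta,H(y)\rangle\le\|x\|_\Theta^2$. ∎

**Proof of Lemma 4**

Put $p_j=Pe_j$, so that $\|p_j\|_2^2\le\tau$ and $\sum_jp_jp_j^T\preceq I$. Let $X_j=1_{j\in A}\,p_jp_j^T/\tau$ and $\psi(\theta)=\log(1-\rho+\rho e^\theta)$. The function $\psi$ is convex with $\psi(0)=0$. Hence, for $\theta>0$ and $p_j\neq0$,
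$$\log\mathbb Ee^{\theta X_j}=\psi(\theta\|p_j\|_2^2/\tau)\,\frac{p_jp_j^T}{\|p_j\|_2^2}\preceq\frac{\psi(\theta)}\tau p_jp_j^T.$$
The master bound [24, Theorem 3.6] states that $\mathbb P(\lambda_{\max}(\sum X_j)\ge u)\le e^{-\theta u}\operatorname{tr}\exp(\sum\log\mathbb Ee^{\theta X_j})$. Apply it on the range of $P$ with $u=t/\tau$, and use $\sup_{\theta>0}(\theta t-\psi(\theta))=d(t\|\rho)$. ∎

**Proof of Lemma 5**

Call a vector *close* if it differs from the observed column in at most $(m_2-r)/2$ places. Almost surely any $r$ rows of $U$ are independent, so at most one vector in the span of $U_B$ is close. The vector $U_Bq_j$ fails to be close with probability at most
$$\exp\big(-m_2\,d(\tfrac12-\tfrac r{2m_2}\|\rho)\big)\le e^{-m_2d_\rho/(1+\epsilon)}\le\delta/N_2,$$
provided $C$ in (5) is large. It therefore suffices to search $U_B\mathcal F$ for a close vector.

Let $C'$ be a large constant. If $m_2\le C'\log(N_2/\delta)$, try all $2^{m_2}=\operatorname{poly}(N_2/\delta)$ error patterns.

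Otherwise, let $\mathcal K$ be the unit $\ell_1$ ball of the span of $U_B$, and let $p=\log(2N_2/\delta)$. By (F1) and (F2), except with probability $\delta/2$, the deviation term in (F3) is at most a constant times $\sqrt{(r+p)/m_2}$, which is below $\eta$. By (F3), except with a further probability $\delta/2$, we have $\sum_i\sigma_{ij}|v_i|>0$ for every column $j$ and every nonzero $v$ in the span. So whenever $q_j\in\mathcal F$, the unique best $\ell_1$ fit in $U_B\mathcal F$ is $U_Bq_j$. The procedure computes a best fit and tests whether it is close. ∎

**Proof of Theorem 6**

Condition on a set $J$ satisfying Lemma 1. By the second term of (6), Lemma 2 applies with $m=n=m_1$, $K=Q_J$ and $\mathcal F=\{0\}$. Thus step 2 finds the projector $P$ onto the RS of $Q_J$.

This projector is independent of $\Omega$ and is $(1+\alpha)\mu r/m_1$-flat. By Lemmas 3 and 4, all $N_1$ rows are decoded correctly except with probability
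$$rN_1\exp\Big(-\frac{m_1d_\rho}{(1+\epsilon)\mu r}\Big)\le\delta.$$
Since $Q_J$ has rank $r$, step 3 finds the CS. Lemma 5 and the injectivity of $U_B$ justify step 4. The failure probabilities total $5\delta$. ∎

**Proof of Lemma 7**

By Edmonds' theorem [22], $b$ disjoint bases exist if and only if every subspace $\mathcal F$ misses at least $b(r-\dim\mathcal F)$ columns. They can then be found with polynomially many independence tests. The leverage scores sum to $r$, and those of the columns in $\mathcal F$ sum to at most $\dim\mathcal F$. This proves (i).

For (ii), let $J$ be the union of bases $J_1,\dots,J_b$, and start from $W=I$. While some leverage score of $Q_JW$ exceeds $(1+\alpha)/b$, multiply the corresponding $w_j^2$ by $1-\zeta=1/(1+\alpha/2)$. These steps depend only on the RS. Consider
$$\log\det(Q_JW^2Q_J^T)-\frac1b\sum_{j\in J}\log w_j^2 .$$
Each step lowers this quantity by at least $\frac{\zeta(1+\alpha)}b-\frac\zeta{(1-\zeta)b}=\frac{\zeta\alpha}{2b}$. Its initial value is at most $2r\log\chi$. Averaging the logarithms of the inequalities $\det(Q_JW^2Q_J^T)\ge\det(Q_{J_i})^2\prod_{j\in J_i}w_j^2$ shows that it never falls below $-2r\log\chi$. So the process stops after $O(br\log\chi)$ steps. ∎

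**Proof of Lemma 8**

Let $\mathcal Z$ be the set of $m\times n$ matrices with $\|Z\|_F^2\le m$ and $Z_{ij}=\langle a_i,p_j\rangle$ for some vectors with $\|a_i\|_2\le1$ and $\|p_j\|_2\le\sqrt\tau$. Put
$$f(Z)=\sum_{i,j}(1_{j\in\Omega_i}-\rho)Z_{ij}^2.$$
Given a $\tau$-flat $P$, choose for each violating row a unit vector $a_i$ with $\|I_{\Omega_i}Pa_i\|_2^2>1/4$, and put $a_i=0$ for the other rows. The matrix with rows $Pa_i$ lies in $\mathcal Z$, and each violating row contributes at least $1/4-\rho\ge1/8$ to $f$. It suffices to show that $\sup_{\mathcal Z}f\le h/8$.

By Grothendieck's inequality, $\mathcal Z$ lies in $2\sqrt\tau$ times the convex hull of the at most $2^{m+n}$ rank-one sign matrices. Let $u\le\sqrt\tau$. By Hoeffding's inequality, each point of this scaled hull is within $\ell_\infty$ distance $u$ of an average of $O(\tau u^{-2}\log m)$ of its vertices. So the logarithm of the $\ell_\infty$ covering number of $\mathcal Z$ at scale $u$ is $O(m\tau u^{-2}\log m)$.

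For $Z,Z'\in\mathcal Z$, the entrywise squares differ by at most $2\sqrt m\|Z-Z'\|_\infty$ in Frobenius norm. Hence $f$ has subgaussian increments in the metric $\sqrt m\|Z-Z'\|_\infty$. Moreover, rounding to a net at scale $\sqrt{\tau/m}$ changes $f$ by at most $2m\sqrt\tau$. Dudley's tail bound [25, Theorem 8.1.6] on this net gives, with probability at least $1-\delta$,
$$\sup_{\mathcal Z}f\le Cm\sqrt{\tau\log m}\Big(1+\int_{\sqrt{\tau/m}}^{\sqrt\tau}\frac{du}u\Big)+C\sqrt{m\tau\log(1/\delta)}\le Cm\sqrt{\tau\log^3(m/\delta)}.$$
For small $c$, this is at most $h/8$. ∎

**Proof of Lemma 9**

Let $\bar U$ be an orthonormal basis of the span of $A$, and put $\theta=1/400$. The hypotheses give $r\le h$ and $m\ge C\log(m/\delta)$. With probability at least $1-2\delta$, the conclusion of Lemma 8 holds together with the following:

- each column of the block has at most $2h$ errors;
- $\sigma_{\min}(A)\ge1/N_1$;
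- any $8h$ rows of $\bar U$ form a matrix of norm at most $\theta$.

The first is a Chernoff bound, and the second follows from (F1). For the third, (F1) and a union bound over row sets bound the norm by an absolute constant times $\sqrt{\rho_0\log(1/\rho_0)}$. This fixes $\rho_0$. The rest of the proof is deterministic.

Let $X$ be the clean block, subjected to the same updates as $Y$. Its columns remain in the span of $A$, and $Y-X$ remains supported in $\Omega$. Put $\kappa=\tau n/3000\ge4k$. By step 2.3, $I-\Theta$ is always $\tau$-flat. We show that every iteration preserves
$$\|X\|_\Theta^2\le\kappa.\tag{8}$$
This holds initially because $\|X\|_F\le1$.

*1. The estimate.* Call a row exceptional if it violates the bound of Lemma 8 for the current $P$ or is zeroed in step 2.1. There are at most $2h$ such rows. Let $E$ equal $X-\tilde X$ on the other rows and zero on these. Lemma 3 gives $\|E\|_F\le10\sqrt\kappa$. At least $m-h$ rows obey Lemma 3, and step 2.1 keeps the $m-h$ smallest outputs. Hence $\|\tilde X\|_\Theta\le\sqrt\kappa$.

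Each column of $Y-\tilde X$ agrees with that of $E$ outside $4h$ positions. So each column of $Z$ is no longer than that of $E$, and each column of $\Delta=Z-E$ has at most $8h$ nonzero entries. Consequently,
$$\|\Delta\|_F\le20\sqrt\kappa,\qquad\|F\|_\Theta\le\|X'\|_\Theta\le11\sqrt\kappa.\tag{9}$$
Also, $X'-X=\Delta$ on the rows that are not exceptional.

*2. Preservation of (8).* Let $\bar U_0$ be $\bar U$ with the exceptional rows zeroed, and put $M=\bar U(\bar U_0^T\bar U_0)^{-1}\bar U_0^T$. This matrix ignores the exceptional rows and fixes the span of $A$. The bound on submatrices of $\bar U$ gives
$$\|M-\bar U\bar U^T\|\le2\theta,\qquad\|M\Delta\|_F\le2\theta\|\Delta\|_F.$$
Since $X=MX'-M\Delta$ and $M\Pi=\Pi$, the updated clean block is
$$X^+=(X-\Pi X')\Lambda=\bar U\bar U^TF\Lambda+(M-\bar U\bar U^T)F\Lambda-M\Delta\Lambda.$$
The updated matrix $\Theta^+$ satisfies $\|F\Lambda(\Theta^+)^{1/2}\|\le1$ and $\|F\Lambda\|_{\Theta^+}^2=\operatorname{tr}(I-\Theta^+)\le\tau n$. The matrix $\bar U\bar U^TF=(\bar U\bar U^T-\Pi)F$ has rank at most $k$, and $\|\Lambda\|\le2$. Therefore
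$$\|X^+\|_{\Theta^+}\le\sqrt k+2\theta\sqrt{\tau n}+80\theta\sqrt\kappa\le(\tfrac12+190\theta)\sqrt\kappa\le\sqrt\kappa.$$

*3. Few halvings occur.* Track $\Psi=\log\det(I+\Lambda F^TF\Lambda)\ge0$. Between iterations it equals $\log\det\Theta^{-1}$, which is initially zero. At the start of step 2.3, (9) gives
$$\log\det(I+4F^TF)\le\log\det(\Theta^{-1}+4F^TF)\le\log\det\Theta^{-1}+484\kappa.$$
By the matrix determinant lemma, a halving multiplies the determinant by $1-\frac34\pi_j$, where $\pi_j>\tau$ is the offending diagonal entry. It thus lowers $\Psi$ by at least $3\tau/4$. Hence
$$\sum_ja_j\le\frac{4\cdot484\,\kappa T}{3\tau}\le\frac{nT}4.$$
At least half of the columns have $a_j\le T/2$, so $|J|\ge n/2$.

*4. The true leverage scores.* At the end, $(I-\Pi)X=(I-\Pi)AQ_{\rm pool}W$ with $w_j=2^{T-a_j}/\chi$. Write this matrix as $X_1+X_2$, where $X_1$ keeps the columns in $J$ and $X_2$ keeps the others. Put $w=2^{T-g}/\chi\ge2^{T'}/\chi$. The weights are at least $w$ on $J$ and at most $2^{-T'}w$ elsewhere. In particular, $\|X_2\|\le\chi2^{-T'}w$.

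Choose columns $J_0$ of $Q$ forming a basis of $\mathcal F$, and extend them by $J_1\subseteq J$ to a basis of $\mathcal F+\operatorname{span}Q_J$. For every $z$,
$$\|(I-\Pi)AQ_{J_1}z\|_2=\min_{z'}\|A(Q_{J_1}z-Q_{J_0}z')\|_2\ge\frac{\|z\|_2}{N_1\chi}.$$
Appending columns from the same span cannot lower the least nonzero singular value. So that of $X_1$ is at least $w/(N_1\chi)$.

A unit vector $v$ in the RS of $X_1$ can thus be written as $X_1^Ta$ with $\|a\|_2\le N_1\chi/w$. By (8),
$$\|v\|_\Theta\le(\sqrt\kappa+\|X_2\|)\|a\|_2\le(\sqrt\kappa+1)N_1\chi^22^{-T'}\le\frac{\sqrt\kappa+1}{N_1}\le\sqrt\tau.$$
Since $P=I-\Theta$ is $\tau$-flat, $|v_j|\le\|Pe_j\|_2+\|\Theta v\|_2\le2\sqrt\tau$. The leverage score of column $j$ of $Q_JW_J$ modulo $\mathcal F$ is the maximum of $v_j^2$ over such $v$, so it is at most $4\tau$. ∎

**Proof of Theorem 10**

Put $\delta'=\delta/(10R^2)$. If the constant in $\tau=c/\ell^3$ is small, then $\tau\log^3(m/\delta')$ is as small as required. The hypotheses of Lemma 9, and those of Lemma 2 with leverage bound $4\tau$, then hold with $\delta'$ in place of $\delta$.

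Consider an ideal run in which steps 2.1 and 2.2 are handed the correct list and subspace, and which stops if the conclusion of Lemma 9 fails. A pool can always be drawn, since each of $b_0$ disjoint bases has at least $k$ columns outside $\mathcal F_{s-1}$. By row-locality, the first $s$ rounds depend on $(U,\Omega)$ only through $B_1,\dots,B_s$. Given those batches, any other batch has an independent Bernoulli mask, and its rows of $U$ have a rotation invariant law.

Lemma 9 therefore applies in each round. Lemma 2 applies to $(J_s,W_s)$ on $B_0$ and on each batch $B_{s'}$ with $s'>s$. When these events and that of Lemma 5 hold, induction on $s$ shows that the actual run equals the ideal one.

Next we bound the number of rounds. The subspace $\mathcal F_s$ is spanned by $\mathcal F_{s-1}$ and at most $k$ pool columns, and it contains at least half of the $n$ pool columns. Fix the positions of the spanning columns in the pool, in one of at most $(n+1)^k$ ways, and condition on the columns drawn there. Suppose the resulting subspace contains less than a quarter of the columns outside $\mathcal F_{s-1}$. By Hoeffding's bound for sampling without replacement, it then contains half of the pool with probability at most $e^{-cn}$.

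Since $n/k=b_0\ge C\log(n/\delta')$, we have $(n+1)^ke^{-cn}\le\delta'$. So each round explains at least a quarter of the remaining columns, and $R$ rounds reach $\mathcal F_s=\mathbb R^r$. Apart from the event of Lemma 5, the events used so far fail with total probability at most $\delta$.

Step 3 now finds the RS. The pair $(J,W)$ is a deterministic function of the RS and is thus independent of $\Omega$. By Lemmas 3, 4 and 7, all rows of $D_JW$ are decoded correctly except with probability $rN_1e^{-bd_\rho/(1+\epsilon)}\le\delta$. This gives the CS and hence $L$. Lemma 5 accounts for the remaining $2\delta$.

All other entries read lie in the $(R+1)m$ batch rows and in at most $Rb_0r$ pool columns. Both numbers are $O(r\nu^4)$, since $\ell\le2\nu$. The running time follows from Lemmas 5, 7 and 9. ∎

**Proof of Theorem 11**

Suppose a uniform sign is observed $s$ times, each copy flipped independently with probability $\rho$. Call the outcome a *tie* if exactly $\lfloor s/2\rfloor$ copies are negative. By Stirling's formula, a tie has probability at least
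$$f(s)=c\,e^{-sd_\rho}/\sqrt{s+1},$$
and $f$ is convex and decreasing. Given a tie, any guess of the sign is right with probability at most $1-\rho$. In each construction below, the unknown signs are independent given the observations. It suffices to show that the number of ties among them tends to infinity in probability.

Let $Q_0$ consist of $N_2/(\mu r)$ copies of each of $e_1,\dots,e_r$, padded with zero columns. Put $L=GQ_0$ with $G$ standard Gaussian. By (F1), this is a mixture of instances of Assumption 1 with $Q=(G^TG)^{1/2}Q_0$, each of coherence $\mu$. A bound on the average success probability therefore holds for some fixed $Q$.

Reveal all $|G_{ia}|$, and let $s_a$ be the number of sampled copies of $e_a$. The column choice is independent of the unsampled rows. In each such row $i$, the sign of $G_{ia}$ is observed $s_a$ times. The ties are independent, and their expected number is at least $\frac{N_1}2\sum_af(s_a)$.

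In case (a), $s_1$ is hypergeometric with mean at most $(1-\epsilon)\log N_1/d_\rho$. By Chebyshev's inequality, $s_1\le(1-\epsilon/2)\log N_1/d_\rho$ with probability tending to one, and then $N_1f(s_1)\to\infty$.

In case (b), Jensen's inequality gives
$$N_1\sum_af(s_a)\ge rN_1f(m_1/r)\ge c\,(rN_1)^\epsilon/\sqrt{\log(rN_1)}\to\infty.$$

In case (c), take $Q_0$ with $\mu=1$, multiply its columns by independent uniform signs to form $Q$, and reveal $U$. The sampled rows show each sign $m_2$ times. The number of tied columns is binomial with mean at least $cN_2^\epsilon/\sqrt{\log N_2}$. Reading one column reveals nothing about the sign of another. Under either sampling rule, the number of tied columns left unread tends to infinity. ∎
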